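# Model Minimization in Markov Decision Processes without the Optimality Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean and Givan showed that, for a Markov decision process (MDP) with finitely many states and actions, repeated block splitting finds the coarsest homogeneous refinement of any partition. They also showed that, under discounting and when the partition respects rewards, solving the resulting reduced MDP solves the original. We give a short, self-contained proof. For the first claim we keep the classical refinement invariant. For the second we replace the theory of the Bellman optimality equation by a single choice: each block copies the action taken at the most valuable policy/state pair in that block. One inequality shows that the resulting policy is optimal. The argument uses only the linear equations that define the value of a policy, and it proves along the way that optimal policies exist.

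## Introduction

A planning problem often contains many states that no action or reward can tell apart. Model minimization (Dean & Givan 1997) merges such states before planning begins. For finite, discounted MDPs, the method rests on one result with two parts. The splitting algorithm finds the smallest model that respects the dynamics and a given initial partition (Theorems 1 and 3 of that paper). If the initial partition respects rewards, an optimal policy for this model induces an optimal policy for the original (their Theorem 4).

The first part follows from a brief invariant. The second has to exclude a real possibility: a policy for the original MDP can act differently on two merged states, and might profit by doing so. The proofs we know exclude it indirectly. They characterize the optimal values of each MDP by a nonlinear equation, show that the two solutions agree, and recover policies from the solutions.

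In this paper, we exclude it directly. We find the highest value that any policy attains at any state of a block, and let the whole block take the action used there. If some policy could beat the result, its largest advantage would occur at one of the selected states. At that state the two policies act alike, so the advantage is at most the discount rate times itself.

The next section gives the complete proof and relies on no cited result. We then treat the inexact splitting operations used with factored models, and compare the argument with earlier ones. We do not revisit Dean and Givan's hardness result or their analyses of particular factored algorithms.

## Model Minimization

An MDP $M=(\mathcal Q,\mathcal A,F,R)$ has finite nonempty sets $\mathcal Q$ of states and $\mathcal A$ of actions. Taking action $\alpha$ in state $p$ earns the reward $R(\alpha,p)$ and leads to state $q$ with probability $f_{pq}(\alpha)$. For $B\subseteq\mathcal Q$ we write
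$$f_{pB}(\alpha)=\sum_{q\in B}f_{pq}(\alpha).$$

Fix a discount rate $0\le\gamma<1$. A *policy* is a map $\pi:\mathcal Q\to\mathcal A$, and its *value function* is the solution of
$$V_\pi(p)=R(\pi(p),p)+\gamma\sum_{q\in\mathcal Q}f_{pq}(\pi(p))\,V_\pi(q)\qquad(p\in\mathcal Q).\tag{1}$$
This square linear system has exactly one solution, because a solution $u$ of the system with zero rewards satisfies $\max|u|\le\gamma\max|u|$ and hence vanishes. A policy $\pi^*$ is *optimal* if $V_{\pi^*}(p)\ge V_\pi(p)$ for all $\pi$ and $p$. We do not assume that such a policy exists.

A partition $H$ of $\mathcal Q$ *refines* a partition $P$ if every block of $H$ lies inside a block of $P$.

**Definition 1** *A block $C$ is* stable *with respect to a block $B$ and an action $\alpha$ if $p\mapsto f_{pB}(\alpha)$ is constant on $C$. A partition is* homogeneous *if each of its blocks is stable with respect to all of its blocks and all actions.*

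The *minimization algorithm* begins with a partition $P_0$. While the current partition $P$ has a block $C$ that is unstable with respect to some $B\in P$ and some $\alpha$, it chooses any such triple and replaces $C$ by the level sets of $p\mapsto f_{pB}(\alpha)$ on $C$. The new partition is denoted $\mathrm{SPLIT}(B,C,P,\alpha)$.

**Theorem 1** *For any partition $P_0$ of the states of a finite MDP, every run of the minimization algorithm halts at the same partition $P^*$, after at most $|P^*|-|P_0|$ splits. This partition is a homogeneous refinement of $P_0$, and every homogeneous refinement of $P_0$ refines it.*

*Proof.*[^1] Each split increases the number of blocks. A run therefore halts, within the stated number of splits, at some homogeneous refinement $P^*$ of $P_0$.

Let $H$ be any homogeneous refinement of $P_0$. If $H$ refines the current partition, then the block $B$ used in the next split is a union of blocks of $H$. Summing over these blocks shows that $p\mapsto f_{pB}(\alpha)$ is constant on every block of $H$, so the split cuts no block of $H$. By induction, $H$ refines $P^*$. In particular, the outputs of any two runs refine each other, and so are equal. ∎

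Thus $P^*$ is the unique coarsest homogeneous refinement of $P_0$, and every other homogeneous refinement has more blocks.[^2]

Now let $P$ be a homogeneous partition that *respects rewards*, meaning that $R(\alpha,\cdot)$ is constant on each block for each $\alpha$. The main example is $P^*$ when $P_0$ groups the states by their rewards. Write $[p]$ for the block containing $p$. The *reduced MDP* $M'$ has the blocks as its states, the same actions and discount rate as $M$, and
$$R'(\alpha,[p])=R(\alpha,p),\qquad f'_{[p]B}(\alpha)=f_{pB}(\alpha).$$
The two assumptions on $P$ say precisely that these are well defined. A policy $\sigma:P\to\mathcal A$ for $M'$ has a value function $V'_\sigma$, and it *induces* the policy $\hat\sigma(p)=\sigma([p])$ for $M$.

**Theorem 2** *Let $M$ be a finite discounted MDP, and let $P$ be a homogeneous partition that respects rewards. Then $M'$ has an optimal policy. For every optimal policy $\sigma$ of $M'$, the induced policy $\hat\sigma$ is optimal for $M$, and $V_{\hat\sigma}(p)=V'_\sigma([p])$ for all $p$.*

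The proof has two steps. The first is a familiar substitution.

**Lemma 1** *Under the hypotheses of Theorem 2, $V_{\hat\sigma}(p)=V'_\sigma([p])$ for every policy $\sigma$ of $M'$ and every state $p$.*

*Proof.* With $\alpha=\sigma([p])$, equation (1) for $M'$ reads
$$V'_\sigma([p])=R(\alpha,p)+\gamma\sum_{B\in P}f_{pB}(\alpha)\,V'_\sigma(B)=R(\alpha,p)+\gamma\sum_{q\in\mathcal Q}f_{pq}(\alpha)\,V'_\sigma([q]).$$
So $p\mapsto V'_\sigma([p])$ solves the system that defines $V_{\hat\sigma}$. ∎

The second step is the one that replaces the optimality equation. It does not use homogeneity.

**Lemma 2** *Let $P$ be any partition of the states of a finite discounted MDP $M$. If $V_{\hat\sigma}$ is constant on each block for every $\sigma:P\to\mathcal A$, then $\hat\tau$ is optimal for $M$ for some $\tau:P\to\mathcal A$.*

*Proof.* For each block $B$, choose a pair $(\pi_B,p_B)$ that maximizes $V_\pi(p)$ over the finitely many policies $\pi$ of $M$ and states $p\in B$. Set $\tau(B)=\pi_B(p_B)$, and let
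$$d=\max_{\pi,\,p}\bigl(V_\pi(p)-V_{\hat\tau}(p)\bigr).$$
Since $V_{\hat\tau}$ is constant on each block, this maximum is attained at one of the chosen pairs $(\pi_B,p_B)$. The policies $\pi_B$ and $\hat\tau$ take the same action $\alpha$ at $p_B$. Subtracting their equations (1) at that state cancels the reward and leaves
$$d=\gamma\sum_{q\in\mathcal Q}f_{p_Bq}(\alpha)\bigl(V_{\pi_B}(q)-V_{\hat\tau}(q)\bigr)\le\gamma d.$$
Hence $d\le0$, which says that $\hat\tau$ is optimal. ∎

*Proof of Theorem 2.* Lemma 1 supplies the hypothesis of Lemma 2, so some $\hat\tau$ is optimal for $M$. For every policy $\sigma$ of $M'$ and every $p$,
$$V'_\sigma([p])=V_{\hat\sigma}(p)\le V_{\hat\tau}(p)=V'_\tau([p]).$$
Thus $\tau$ is optimal for $M'$. If $\sigma$ is also optimal for $M'$, then equality holds throughout, so $\hat\sigma$ is optimal for $M$. ∎

This completes the proof of Dean and Givan's result, in which policies are maps from states to actions. The same selection also handles *strategies*, which may randomize and consult the whole history. The *return* of a strategy is its expected total discounted reward. Conditioning on the first transition shows that the return of a policy solves (1), so it equals the value defined above.

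**Theorem 3** *Under the hypotheses of Theorem 2, if $\sigma$ is optimal for $M'$, then no strategy for $M$ started at $p$ has a return greater than $V_{\hat\sigma}(p)$.*

*Proof.* Let $w(B)$ be the supremum of the returns of all strategies from all states of $B$. It is finite because rewards are bounded. Fix $\varepsilon>0$, and for each $B$ choose a state $p_B\in B$ and a strategy whose return from $p_B$ exceeds $w(B)-\varepsilon$. This return is an average over the first action, so the return conditional on some first action $\tau(B)$ also exceeds $w(B)-\varepsilon$. After a transition to $q$, the continuation is a strategy started at $q$. Therefore
$$w(B)-\varepsilon\le R(\tau(B),p_B)+\gamma\sum_q f_{p_Bq}(\tau(B))\,w([q]).$$
By Lemma 1, $d=\max_q\bigl(w([q])-V_{\hat\tau}(q)\bigr)$ is attained at some $p_B$. Subtracting (1) for $\hat\tau$ at that state gives $d-\varepsilon\le\gamma d$. Since $V_{\hat\tau}\le V_{\hat\sigma}$ by Theorem 2, we obtain $w([p])\le V_{\hat\sigma}(p)+\varepsilon/(1-\gamma)$ for all $p$, and $\varepsilon$ was arbitrary. ∎

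## Factored Representations

When states are assignments to variables and blocks are described by formulas, an exact split may be costly or impossible to express. Dean and Givan therefore permit *adequate* splitting operations, which may return any refinement of $\mathrm{SPLIT}(B,C,P,\alpha)$. Their guarantee for these operations (their Theorem 5) needs no new argument, because Theorem 2 does not require the partition to be coarsest.

**Theorem 4** *On a finite discounted MDP, minimization from $P_0$ with any adequate splitting operation halts at a homogeneous refinement of $P^*$. If $P_0$ respects rewards, every optimal policy of the resulting reduced MDP induces an optimal policy of the original.*

*Proof.* Each step properly refines the partition, so the run halts at a homogeneous refinement of $P_0$. By Theorem 1, this refines $P^*$. It respects rewards if $P_0$ does, and then Theorem 2 applies. ∎

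## Existing Proofs

In the three subsections below, we describe the two established routes to Theorem 2 and the origins of the idea in Lemma 2.

### Induction on the Horizon

Dean and Givan (1997) state their Theorem 4 without proof, and Givan, Dean, and Greig (2003) develop the theory in full. The customary argument shows by induction that the optimal $m$-step values are constant on blocks, and then lets $m$ tend to infinity. It relies on the convergence of value iteration and on the optimality of policies that are greedy for the limit (Puterman 1994). Huang, Freed, and Choset (2026) follow this route for temporally extended actions.

### Comparison of Optimality Equations

The simplest earlier proof that we know is that of Hutter (2014, Theorems 1 and 2), which covers history-based processes as well. He removes the induction by showing that the largest discrepancy $\delta$ between the optimal action values of the two processes satisfies $\delta\le\gamma\delta$. Our Lemma 1 is a case of his Theorem 1, and Lemma 2 closes with the same standard inequality.

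Hutter's comparison is brief once the optimality equations are available. Written out from the definitions, a proof of this kind must establish four things:

1. The optimality equation has a solution.
2. That solution bounds the value of every policy.
3. The policies that attain the bound are exactly the greedy ones.
4. The solutions for $M$ and $M'$ correspond.

The first three are normally quoted from the general theory. Our proof retains only the linear, fixed-policy form of the fourth, and Lemma 2 does the rest. The saving is therefore the whole of the quoted theory. Indeed, for the partition into single states, Lemma 2 is the existence theorem for optimal policies, and the proof for a general partition is no longer.

Lemma 2 also applies where the comparison of optimal action values fails. Take $\gamma>0$, blocks $\{0\}$ and $\{1,2\}$, and actions $a$ and $b$. State $0$ is absorbing and earns nothing. From states $1$ and $2$, action $a$ earns $1$ and leads to $0$. Action $b$ earns nothing, keeps state $1$ in place, and sends state $2$ to $0$. An induced policy has values $(1,1)$ or $(0,0)$ on $\{1,2\}$, so the hypothesis of Lemma 2 holds. Yet taking $b$ and then acting optimally is worth $\gamma$ at state $1$ and $0$ at state $2$.

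### Policy Switching

Combining policies by following, at each state, the one with the highest value there is an old idea. It appears in the improvement method of Eaton and Zadeh (1962), in Blackwell (1965), and as *policy switching* in Chang, Givan, and Chong (2004). The use of nearly optimal strategies in Theorem 3 is also in Blackwell's manner. What Lemma 2 adds is to maximize over the states of a block together with the policies, and to transfer the winning action to the other states of that block. We have not seen this selection used to justify model minimization.

## Conclusion

For finite discounted MDPs, the correctness of model minimization follows from three short observations. An exact split never cuts a block of a homogeneous refinement. An induced policy has the same values as the reduced policy that induces it. Copying the best policy/state pair in each block produces an optimal policy. The first two are classical, and the third makes the optimality equation unnecessary.

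[^1]: This is the classical invariant of partition refinement (see, *e.g.*, Paige & Tarjan 1987), and it underlies Theorem 2 of Dean and Givan (1997). We claim no novelty for it.

[^2]: Dean and Givan's quadratic bound on stability tests also follows. The blocks seen in a run form a forest with $|P^*|$ leaves in which every internal node has at least two children, so there are fewer than $2|P^*|$ of them. The outcome of a test depends only on $B$, $C$ and $\alpha$, so fewer than $4|\mathcal A|\,|P^*|^2$ tests are needed.
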